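# OPTIMALITY AND HARDNESS OF BAG DESIGN FOR RANKING EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When labels are released only as bag means, a ranking metric is known only up to an interval, whose width depends on the bags. A recent result shows that grouping adjacent ranks minimises the worst-case width for AUC, given distinct scores, exact means, equal capacities and a separate response probability for each row. We study how far this result extends. With separate probabilities and equal capacities, we prove that adjacent-rank bags are minimax for every metric that cannot decrease when response mass moves up the ranking. This holds at every prevalence, with tied scores, under noise bounded in any permutation-invariant norm, and against deterministic designs that choose disjoint bags adaptively. It yields the minimax width for every linear metric and shows that, at fixed prevalence and capacity at least two, average precision has minimax width $\Theta(\log m/m)$ from $m$ exact means.

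Two other extensions are intractable. Minimising AUC width at a specified reference world is strongly NP-hard when capacity is part of the input, even with separate probabilities and distinct scores. If states may occur twice and different states may tie, then at every fixed capacity of at least two it is NP-hard to distinguish optimal width zero from width at least $m^{-1-\varepsilon}$. Sorting achieves $O(1/m)$ at fixed prevalence, so this exponent is tight.

## 1 INTRODUCTION

Suppose that a data holder reports one response rate for each group of impressions, and an analyst must judge a fixed ranker from these rates. The analyst cannot see where the responses lie within a group. The data therefore determine an interval for the ranker's performance, and the choice of groups, or *bags*, controls its length.

Anonymous (2026) made this choice into a design problem for the area under the ROC curve (AUC). Their Theorem 4 shows that bags of adjacent ranks minimise worst-case width when rows have separate response probabilities and distinct scores. They note that it covers neither an arbitrary reference world nor rows that share a probability, and they treat shared probabilities by local search. Noisy releases and unequal capacities also fall outside the theorem.

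Their proof works because the flat world, in which all probabilities agree, is the worst case for adjacent-rank bags. This can fail once scores tie or the metric changes. We avoid identifying a worst-case world. Given two worlds that adjacent-rank bags cannot distinguish, we construct two worlds that a competing design cannot distinguish and whose ROC curves enclose the original pair. One comparison then settles all monotone metrics, including nonlinear ones.

The two cases explicitly left out of their theorem behave differently: both are NP-hard. Table 1 summarises the results.

Table 1: Design of $m$ equal-capacity bags. The hardness results concern AUC under exact means.

| Probability model | Minimax objective | Pointwise objective |
|---|---|---|
| Separate rows | Sorting is optimal for every monotone metric | Strongly NP-hard with distinct scores, when capacity is an input |
| States occur at most twice, ties allowed | NP-hard to distinguish $0$ from $m^{-1-\varepsilon}$ at every fixed capacity $n\ge2$ | The same gap, at the flat world |

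The paper makes three contributions.

- For separate rows and equal capacities, we prove that no deterministic design has smaller worst-case width than adjacent-rank grouping for any monotone metric (Theorem 2).
- We derive the resulting widths for linear metrics and average precision, and show that interval partitions suffice for exact means with bag sizes in a prescribed range (Corollaries 3 and 4, Theorem 5).
- We prove the hardness results in Table 1 (Theorems 6 and 7).

## 2 RELATED WORK

**Evaluation from coarse feedback.** Polo et al. (2024) bound performance metrics under given marginal constraints. Cormode & Markov (2023) and Xu & Tan (2026) bound AUC from counts in ordered score bins, so their groups are intervals by assumption. The closest work is Anonymous (2026), whose model, affine AUC formula and bagwise width formula we use. To our knowledge, theirs is the only earlier theorem that optimises this identification width over all balanced partitions. Its minimax statement assumes that capacity times prevalence is an integer. For distinct scores, their own bounds already remove that assumption, and we do not claim this as new.

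**Ordered partitions.** Consecutive groups are optimal for many additive objectives (Fisher, 1958; Chakravarty et al., 1982), including the bagging step of the adaptive training method PriorBoost (Javanmard et al., 2024). Sorting two parts at a time is a standard proof device (Hwang & Rothblum, 2012), and we use it. Our objective is a supremum over pairs of worlds and need not be additive over bags.

**Rearrangement and optimal recovery.** Sorting an approximation to a monotone function cannot increase its error (Lorentz, 1953; Chernozhukov et al., 2009). Combined with linear programming duality, this gives another route to the linear, non-adaptive case of Theorem 2. We rearrange the worlds themselves, which also handles nonlinear metrics, binary labels and adaptivity. Our statement about Gaussian noise relies on Donoho (1994).

**Hard partition problems.** We reduce from exact cover by 3-sets (Garey & Johnson, 1979) and from numerical matching with distinct integers (Hulett et al., 2008). The first reduction uses a classical Prouhet–Tarry–Escott identity. The second obtains its gap by padding.

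## 3 PROBLEM FORMULATION

**3.1 Design Inputs and Monotone Metrics.** Index the $N$ rows by non-increasing score, breaking ties once in any way. A *world* is a vector $\rho\in[0,1]^N$ of response probabilities. Write $\rho(X)=\sum_{i\in X}\rho_i$ and $P_t(\rho)=\sum_{i\le t}\rho_i$. For a prevalence $0<\pi<1$, let $\mathcal R_\pi$ contain the worlds with $P_N(\rho)=N\pi$. Define
$$\rho\preceq\sigma\iff P_t(\rho)\le P_t(\sigma)\text{ for all }t,\text{ with equality at }t=N.$$
A metric $\Phi:\mathcal R_\pi\to\mathbb R$ is *monotone* if $\rho\preceq\sigma$ implies $\Phi(\rho)\le\Phi(\sigma)$.

A *linear metric* has the form $\text{constant}+\sum_i g_i\rho_i$ with $g_1\ge\dots\ge g_N$. It is monotone by summation by parts. Examples include precision at $k$, discounted cumulative gain and AUC. Indeed, if $R_i$ is the average index of the rows tied with $i$, called its *midrank*, then Proposition 1 of Anonymous (2026) gives
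$$\mathrm{AUC}(\rho)=\frac12+\frac{N+1}{2N(1-\pi)}-\frac{\sum_iR_i\rho_i}{N^2\pi(1-\pi)}.\tag{1}$$
Partial AUC is monotone because increasing the $P_t$ moves the ROC curve up and to the left. Average precision is also monotone:
$$\mathrm{AP}(\rho)=\frac1{2N\pi}\left[\frac{P_N(P_N+1)}N+\sum_{t<N}\frac{P_t(P_t+1)}{t(t+1)}\right].\tag{2}$$
For binary $\rho$, this equals the usual $(N\pi)^{-1}\sum_t\rho_tP_t/t$. We use (2) for all worlds.

**3.2 Releases and Widths.** A balanced partition $B=(B_1,\dots,B_m)$ has $m$ bags of capacity $n=N/m$. Let $\rho(B)$ be its vector of bag sums. The score-contiguous partition $B^{\rm sc}$ consists of consecutive blocks of rows.

The release is $z=\rho(B)+e$ with $\|e\|\le\eta$, for a fixed norm invariant under coordinate permutations. Exact means correspond to $\eta=0$. An *adaptive design* $\mathcal D$ chooses each $B_j$ among the unused rows as a deterministic function of $z_1,\dots,z_{j-1}$. Write $B(z)$ for the resulting balanced partition. Its worst-case width is
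$$\overline{\mathsf W}_\Phi(\mathcal D)=\sup\left\{\Phi(\rho)-\Phi(\rho'):\|z-\rho(B(z))\|\le\eta,\ \|z-\rho'(B(z))\|\le\eta\right\},$$
where $z\in\mathbb R^m$ and $\rho,\rho'\in\mathcal R_\pi$. A fixed partition is a special case.

Under exact means, the *pointwise width* $\mathsf W(B\mid\rho^0)$ is the range of AUC over worlds with the same bag sums as a reference $\rho^0$. In the repeated-state model, rows of the same state must have equal scores and equal probabilities. Different states may also tie in score. Rows have separate probabilities until Section 5.2.

## 4 MINIMAX DESIGN WITH SEPARATE ROWS

We first compare pairs of worlds across partitions, then compute the optimal widths. All proofs are in Appendix A.

**4.1 Equal Capacities.** A vector is *majorised* by $v$ if it is a convex combination of coordinate permutations of $v$. Its norm is then at most $\|v\|$.

**Proposition 1 (Enclosing worlds).** *For every balanced partition $B$ and all $\rho,\rho'\in[0,1]^N$, there are worlds $\sigma\succeq\rho$ and $\sigma'\preceq\rho'$ such that $(\sigma-\sigma')(B)$ is majorised by $(\rho-\rho')(B^{\rm sc})$. If $\rho,\rho'$ are binary, then $\sigma,\sigma'$ can be chosen binary.*

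Thus the metric gap cannot shrink, while the distance between releases cannot grow. Applying the proposition each time a bag is chosen gives the main lower bound.

**Theorem 2 (Minimax optimality for every monotone metric).** *With separate rows and equal capacities,*
$$\overline{\mathsf W}_\Phi(\mathcal D)\ge\overline{\mathsf W}_\Phi(B^{\rm sc})$$
*for every monotone $\Phi$, every prevalence, every $\eta\ge0$ and every adaptive design $\mathcal D$. Scores may tie. When $N\pi$ is an integer, the inequality also holds with worlds restricted to binary labels.*

**4.2 Minimax Widths.** For a partition into intervals, let $i^*$ be the mirror image of row $i$ within its bag.

**Corollary 3 (Linear metrics).** *Let $\Phi$ be linear, and put $\gamma_i=g_i-g_{i^*}$ for $B^{\rm sc}$.*

*(a) Under exact means, the minimax width is*
$$\max_{\rho\in\mathcal R_\pi}\sum_i\gamma_i\rho_i.\tag{3}$$
*This is the sum of the $N\pi$ largest $\gamma_i$, with a fractional last term if needed. For AUC it is at most $1/\{2\pi(1-\pi)m\}$.*

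*(b) Suppose instead that the bag sums receive independent centred Gaussian errors of equal variance. Among fixed balanced partitions, $B^{\rm sc}$ minimises the minimax mean squared error over $\mathcal R_\pi$ of affine estimators. This error is at most $5/4$ times the optimum over all such partitions and all estimators.*

Ties already move the worst case away from the flat world. For scores $(2,1,1,1)$, capacity two and $\pi=1/4$, the worst case places all mass in the first bag. Its width is twice the flat-world width.

**Corollary 4 (Average precision).** *Under exact means with $n\ge2$, the minimax width $W^*$ for average precision satisfies*
$$(1-n^{-2})\frac{4\log m}{27\pi m}-\frac{C_\pi}m\le W^*\le\frac{4\log m}{27\pi m}+\frac{C_\pi}m,$$
*where $C_\pi$ depends only on the prevalence $\pi$.*

No balanced design, even an adaptive one, therefore attains the AUC rate $1/m$ for average precision. The lower bound uses mean $2/3$ in the leading bags, regardless of prevalence.

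**4.3 Unequal Capacities.** A release policy may prescribe only a range of bag sizes. The best partition can then depend on the metric, but intervals still suffice.

**Theorem 5 (Interval partitions suffice).** *Assume exact means. For every partition $B$ into $m$ bags with sizes in $[n_-,n_+]$, there is a partition $B'$ into $m$ intervals with sizes in $[n_-,n_+]$ such that $\overline{\mathsf W}_\Phi(B')\le\overline{\mathsf W}_\Phi(B)$ for all monotone $\Phi$ and all prevalences simultaneously. For a linear metric, a minimax partition under these constraints can be computed in polynomial time.*

## 5 POINTWISE DESIGN AND REPEATED STATES

This section concerns AUC, exact means and fixed balanced partitions.

**5.1 A Specified Reference World.** A bag can have small width because its ranks are close or because its reference mean is near zero or one. Balancing these effects is hard within the canonical class of Anonymous (2026).

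**Theorem 6 (Pointwise hardness).** *Given separate rows with distinct scores, a capacity $n$, a rational reference world $\rho^0$ and a rational threshold $\theta$, it is NP-complete to decide whether some balanced $B$ has $\mathsf W(B\mid\rho^0)\le\theta$. This holds even when the reference probabilities have a common denominator at most $4N^2$.*

**5.2 States That Occur Twice.** Splitting a state between bags can identify AUC exactly when sorting does not. Even when such a design exists, finding one that improves the rate of sorting by a power of $m$ is hard.

**Theorem 7 (Hardness with a tight exponent).** *Fix $n\ge2$, a rational $\pi\in(0,1)$ and $\varepsilon>0$. Consider pools in which at most $m^\varepsilon$ states occur twice, all other states occur once, and different states may tie. It is NP-hard to distinguish the following cases.*

1. *Some balanced partition has width zero at every world.*
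2. *Every balanced partition has width at least $m^{-1-\varepsilon}$ at the flat world $\pi\mathbf1$.*

Unless P = NP, neither objective has a polynomial-time approximation within any finite factor. Nor can a polynomial-time algorithm guarantee width below $m^{-1-\varepsilon}$ on pools whose optimum is zero, since the flat-world width of its output can be checked by linear programming. Unless NP = RP, this also applies to randomised algorithms, including the swap search of Anonymous (2026) with polynomially many starts and steps.

Shared probabilities only remove compatible worlds. Corollary 3(a) therefore gives width $O(1/m)$ by sorting on every pool, which shows that the exponent is tight.

## 6 CONCLUSION

With separate rows and equal capacities, the minimax optimality of adjacent-rank bags requires only monotonicity of the metric. It survives ties, bounded symmetric noise and adaptive choice of bags. Optimising for a reference world or exploiting repeated states makes AUC design NP-hard.

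Theorem 2 does not address the expected width of randomised designs. Theorem 6 uses growing capacity, and Theorem 7 uses ties between different states. We leave open whether these last two restrictions can be removed.

## A PROOFS

### A.1 Proof of Proposition 1

**Lemma 8.** *For every set $X$ of $t$ rows and every world $\rho$, there are coordinate permutations $\rho^+\succeq\rho\succeq\rho^-$ with $\rho^+(X)\le P_t(\rho)\le\rho^-(X)$.*

*Proof.* Induct on $\sum_{i\in X}i$. If $X=\{1,\dots,t\}$, take $\rho^\pm=\rho$. Otherwise choose $i\notin X$ with $i+1\in X$. Let $X'$ replace $i+1$ by $i$, and take the two worlds given by induction for $X'$.

In the upper world, place the larger of coordinates $i,i+1$ first. This moves the world weakly up in $\preceq$, and its new sum on $X$ is at most its old sum on $X'$. In the lower world, place the smaller coordinate first. Both inequalities reverse. ∎

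**Two bags.** Suppose $m=2$ and write $(\delta_1,\delta_2)=(\rho-\rho')(B^{\rm sc})$. Call $(\sigma,\sigma')$ *admissible* if $\sigma\succeq\rho$ and $\sigma'\preceq\rho'$. The entries of $(\sigma-\sigma')(B)$ then sum to $\delta_1+\delta_2$.

Let $I$ be the set of values of $(\sigma-\sigma')(B_1)$ over admissible pairs. By convexity, $I$ is an interval. For binary pairs it is an interval of integers. Indeed, adjacent transpositions can move the ones of $\sigma$ to the first rows and those of $\sigma'$ to the last rows. These moves preserve admissibility, change the value by at most one, and lead every pair to the same final pair.

Apply Lemma 8 to $\rho$ and $\rho'$, taking the upper world for the first and the lower world for the second. With $X=B_1$, this gives a point of $I$ that is at most $\delta_1$. With $X=B_2$, it gives a pair whose difference on $B_2$ is at most $\delta_1$, and hence a point of $I$ that is at least $\delta_2$. So $I$ meets the closed segment between $\delta_1$ and $\delta_2$. For the corresponding pair, $(\sigma-\sigma')(B)$ is a convex combination of $(\delta_1,\delta_2)$ and $(\delta_2,\delta_1)$.

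**Any number of bags.** Induct on the total span $\sum_j(\max B_j-\min B_j)$. If the intervals $[\min B_j,\max B_j]$ are disjoint, then $B$ is $B^{\rm sc}$ up to labelling, and $(\rho,\rho')$ works.

Otherwise take two bags whose intervals overlap. Form $B'$ by replacing them with the first $n$ and last $n$ rows of their union. The old spans sum to more than the span of the union, and the new spans sum to less. Induction therefore supplies a pair for $B'$.

Apply the two-bag case to this pair on the union, in its inherited order, leaving all other coordinates fixed. Each prefix of the pool meets the union in a prefix, so the required order relations hold on the whole pool. The new difference vector is a convex combination of the old one and a transposition of it. It therefore remains majorised by $(\rho-\rho')(B^{\rm sc})$. ∎

### A.2 Proof of Theorem 2

Let $\rho,\rho'\in\mathcal R_\pi$ be compatible with a common release of $B^{\rm sc}$. Then $\|(\rho-\rho')(B^{\rm sc})\|\le2\eta$. We construct a release for $\mathcal D$ one coordinate at a time.

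After $j$ bags have been chosen, let $B^{(j)}$ consist of those bags and the contiguous partition of the unused rows. We maintain worlds $\sigma\succeq\rho$ and $\sigma'\preceq\rho'$ with
$$\|(\sigma-\sigma')(B^{(j)})\|\le2\eta,\qquad z_k=\tfrac12(\sigma+\sigma')(B_k)\quad(k\le j).$$
At $j=0$, take $(\rho,\rho')$.

When $\mathcal D$ selects $B_{j+1}$, apply Proposition 1 to the current worlds on the previously unused rows, with the partition that $B^{(j+1)}$ induces there. Earlier bags are unaffected. The norm does not increase, by convexity and permutation invariance. Set $z_{j+1}$ to the midpoint of the two new sums on $B_{j+1}$.

At the end, both worlds have prevalence $\pi$ and bag sums within $\eta$ of $z$. Monotonicity gives
$$\overline{\mathsf W}_\Phi(\mathcal D)\ge\Phi(\sigma)-\Phi(\sigma')\ge\Phi(\rho)-\Phi(\rho').$$
Take the supremum over $\rho,\rho'$. Every step can preserve binary coordinates. ∎

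### A.3 Proof of Corollary 3

(a) By Theorem 2, it suffices to evaluate $B^{\rm sc}$. Given the bag sums, the greatest compatible world fills each bag from its first row. The least is its mirror image within each bag. Conversely, every $\rho$ has the same sums as its mirror image, and their metrics differ by $\sum_i\gamma_i\rho_i$. This proves (3), and the same formula holds for any interval partition.

At most $n/2$ of the $\gamma_i$ in a bag are positive, and each is at most the range of $g$ in that bag. Hence (3) is at most $n(g_1-g_N)/2$. For AUC, (1) gives $g_1-g_N\le1/\{N\pi(1-\pi)\}$.

(b) We use the following result of Donoho (1994). Suppose a parameter in a compact convex set is observed through a linear map with independent $\mathcal N(0,\tau^2)$ errors. For a linear functional, let $\omega(s)$ be its largest difference between parameters whose images are within Euclidean distance $s$. The minimax affine mean squared error equals
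$$\sup_{s>0}\frac{\tau^2\omega(s)^2}{4\tau^2+s^2},$$
and it is at most $5/4$ times the unrestricted minimax error.

Here $\omega(s)$ is $\overline{\mathsf W}_\Phi(B)$ for the Euclidean norm with $\eta=s/2$. By Theorem 2, $B^{\rm sc}$ minimises it for every $s$. ∎

### A.4 Proof of Corollary 4

Again it suffices to evaluate $B^{\rm sc}$. Fix bag means $\mu_j$ and put $a_j=(\mu_1+\dots+\mu_j)/j$. Let $P_t^+$ and $P_t^-$ be the prefix sums of the greatest and least compatible worlds. If $f_j$ is the fractional part of $n\mu_j$, direct summation gives
$$\sum_{t\in B_j}(P_t^+-P_t^-)=n^2\psi_j,\qquad \psi_j=\mu_j(1-\mu_j)-\frac{f_j(1-f_j)}{n^2}\ge0.$$
By (2), the width at these means is
$$\frac1{N\pi}\sum_{t<N}(P_t^+-P_t^-)\frac{P_t^++P_t^-+1}{2t(t+1)}.$$
Each summand is at most one, so the first bag contributes at most $1/(\pi m)$. In bag $j\ge2$, we have $P_t^\pm=nja_j+O(n)$ and $n(j-1)<t\le nj$. The last fraction is thus $a_j/(nj)+O(1/(nj^2))$, and the width is
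$$\frac1{\pi m}\left[\sum_{j=1}^m\frac{a_j\psi_j}j+O(1)\right],\tag{4}$$
with an absolute implied constant.

For the upper bound, concavity gives $\psi_j\le a_j(1-a_j)+(1-2a_j)(\mu_j-a_j)$. For $j\ge2$, we have $\mu_j-a_j=(j-1)(a_j-a_{j-1})$ and $|a_j-a_{j-1}|\le1/j$. Put $F(a)=a^2/2-2a^3/3$, so that $F'(a)=a(1-2a)$. Since $a^2(1-a)\le4/27$ on $[0,1]$,
$$\frac{a_j\psi_j}j\le\frac4{27j}+F(a_j)-F(a_{j-1})+O(j^{-2}).$$
Summing bounds the bracket in (4) by $(4/27)\log m+O(1)$.

For the lower bound, set $\mu_j=2/3$ for $j\le\lfloor m\min(\pi,1-\pi)\rfloor$. These bags use at most $N\pi$ positive mass and at most $N(1-\pi)$ negative mass, so the remaining means can be chosen to give prevalence $\pi$. Each of these leading bags has $a_j\psi_j\ge(4/27)(1-n^{-2})$. Substituting in (4) completes the proof. ∎

### A.5 Proof of Theorem 5

**Choosing a cut for two bags.** Consider bags of sizes $a\le a'$, and renumber their union as $1,\dots,T$, where $T=a+a'$. Identify row $i$ with $(i-1,i]$. For either bag $X$, let $F_X(s)$ and $G_X(s)$ be its measures within the first and last $s$ units.

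We claim that there are integers $\ell,\ell'\in[a,a']$ with $\ell+\ell'=T$ such that both bags satisfy
$$\begin{aligned}F_X(s)+F_X(\ell-s)&\le|X|&&(0\le s\le\ell),\\ G_X(s)+G_X(\ell'-s)&\le|X|&&(0\le s\le\ell').\end{aligned}\tag{5}$$
For the larger bag, these follow from $\ell,\ell'\le a'$.

Let $p_1<\dots<p_a$ be the rows of the smaller bag, and put $q_i=p_i+p_{a+1-i}$. Then $a+1\le q_i\le T+1+a'$. Also $|q_i-q_k|\le T$, because the two summands change in opposite directions. Hence $\ell=\min\{a',\min_iq_i-1\}$ lies in $[a,a']$ and satisfies
$$\ell<q_i\le T+1+\ell\quad\text{for all }i.$$
By piecewise linearity, it suffices to check (5) at integer $s$. If the first inequality failed, then $i=F_X(s)$ would satisfy $p_i\le s$ and $p_{a+1-i}\le\ell-s$, giving $q_i\le\ell$. By reflection, failure of the second would give $2(T+1)-q_i\le T-\ell$ for some $i$. Both are impossible.

**Enclosing worlds.** Suppose $\rho$ and $\rho'$ both have mass $b$ on the first $\ell$ rows and mass $b'$ on the last $\ell'$. Choose numbers $k_X$ summing to $b+b'$ with
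$$\max\{F_X(b),G_X(b')\}\le k_X\le|X|-\max\{F_X(\ell-b),G_X(\ell'-b')\}.$$
Each range is nonempty: two of the four required inequalities are (5), and the other two concern disjoint parts of $X$. The lower limits sum to at most $b+b'$. The upper limits sum to at least $T-(\ell-b)-(\ell'-b')=b+b'$. So the choice is possible.

Let $\sigma$ fill the first $k_X$ units of each bag, and let $\sigma'$ fill the last $k_X$ units. Their bag sums agree. The set filled by $\sigma$ contains $(0,b]$, lies in $(0,\ell+b']$ and has measure $b+b'$. Consequently,
$$P_t(\sigma)\ge\begin{cases}\min(t,b),&t\le\ell,\\ b+\min(t-\ell,b'),&t\ge\ell.\end{cases}$$
The right side is at least $P_t(\rho)$, so $\sigma\succeq\rho$. Reflection gives $\sigma'\preceq\rho'$.

**Iteration.** Repeatedly replace two bags with overlapping spans by the two sides of their cut. Sizes remain in $[n_-,n_+]$, and total span decreases as in A.1. The process ends at an interval partition $B'$ that depends only on $B$. Applying the construction above along the reversed sequence encloses every pair with equal $B'$-sums in a pair with equal $B$-sums. This proves the width comparison.

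**Computation.** By (3) and linear programming duality, an interval partition has width
$$\min_\lambda\left[\lambda N\pi+\sum_i(g_i-g_{i^*}-\lambda)_+\right].$$
Some minimiser is among the at most $N^2$ differences $g_i-g_k$. For each such $\lambda$, the sum is additive over intervals. Dynamic programming over the last endpoint and the number of bags minimises it under the size limits. Taking the best $\lambda$ gives a minimax partition. ∎

### A.6 Proof of Theorem 6

For distinct scores, let $\Delta(X,b)$ be the range of $\sum_{i\in X}i\rho_i$ subject to $\rho(X)=b$. By (1),
$$\mathsf W(B\mid\rho^0)=\frac{\sum_j\Delta(B_j,\rho^0(B_j))}{N^2\pi(1-\pi)}.\tag{6}$$
Each term is computed by filling the bag from its two ends, so the problem is in NP.

We first consider weighted items at integer locations. A bag costs its total weight times its *span*, the distance between its extreme locations. We encode exact cover in this problem and then embed it in (6).

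**Construction.** Take an instance of exact cover by 3-sets, with universe $\{0,\dots,u-1\}$ and triples $S_1,\dots,S_h$. Deciding whether some of the triples partition the universe is NP-complete (Garey & Johnson, 1979). We may assume that each element $e$ lies in $d_e\ge1$ triples. Put
$$C=5u,\qquad n=C+18h+1,\qquad D=4h+3,\qquad L=D+C.$$
A *token of level* $c\in\{0,\dots,C-1\}$ is an item of weight $C-c$. Create the following items.

- For each $i$, place $n-9$ *core items* of weight $\beta$ at location $4i$.
- At $4i-1$, place a group $Q_i^+$ with tokens of levels $5e,5e+3,5e+3$ for each $e\in S_i$.
- At $4i+1$, place a group $Q_i^-$ with tokens of levels $5e+1,5e+1,5e+4$ for each $e\in S_i$.
- For $0\le k<C$, place one *collector* of weight $\alpha$ at $D+k$.
- At location zero, place $n-1-\nu_c$ tokens of each level $c$, where
$$(\nu_{5e},\dots,\nu_{5e+4})=(1,\ 2d_e-2,\ 0,\ 2,\ d_e-1).$$

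Since $\sum_c\nu_c=9h$, there are $M=(C+h)n$ items. Let $T$ be the total token weight, and set $\alpha=TL+1$ and $\beta=(C\alpha+T)L+1$.

**Structure of an optimum.** Charge each item its weight times the span of its bag. Spans are integers at most $L$. By the choice of $\alpha$ and $\beta$, an optimal partition first minimises the core charges, then the collector charges, and finally the token charges.

Every core item has bag span at least one. Equality holds for all of them exactly when each core forms a bag with all of $Q_i^+$ or all of $Q_i^-$. Call the other group *released*.

Only $C+9h<n$ remaining items lie away from zero, so each of the $C$ remaining bags reaches zero. Collector $k$ therefore has bag span at least $D+k$. Equality holds for all $k$ exactly when the collectors lie in different bags. Both sets of equalities can be attained together, so every optimum satisfies them.

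**Token charges.** The multisets $\{0,3,3\}$ and $\{1,1,4\}$ have equal sizes, sums and sums of squares. The same is thus true of the levels in $Q_i^+$ and $Q_i^-$. In particular, the token charges in core bags do not depend on which groups are released.

A token of level $c$ in the bag of collector $k$ pays
$$(C-c)(D+k)=\left(CD-cD-\frac{c^2}2\right)+\left(Ck-\frac{k^2}2\right)+\frac{(c-k)^2}2.$$
The first terms have a fixed total by the preceding identities. The second terms have a fixed total because each collector receives $n-1$ tokens. Hence the full cost is $V+\frac12\sum(c-k)^2$ for a polynomial-time computable constant $V$.

The last sum can vanish exactly when $n-1$ tokens of each level remain outside the core bags. Let $x_e$ count the indices $i$ with $e\in S_i$ and $Q_i^+$ released. The released counts at levels $5e,\dots,5e+4$ are
$$(x_e,\ 2(d_e-x_e),\ 0,\ 2x_e,\ d_e-x_e).$$
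They agree with $\nu$ exactly when $x_e=1$. The optimal cost is therefore $V$ if an exact cover exists and at least $V+1/2$ otherwise.

**Embedding with distinct scores.** Let $H$ be the total item weight, and set
$$\Lambda=8MH,\qquad N=\Lambda L,\qquad\delta=\frac1{4NH}.$$
Number the items $1,\dots,M$. If item $i$ has location $p$ and weight $w$, give it rank $\Lambda p+i$ and reference probability $\delta w$. Give every other row probability one. The number of these other rows is divisible by $n$. The pool has polynomial size, and $4NH\le4N^2$.

A bag of probability-one rows has $\Delta=0$. A bag of items has mass below one, so its $\Delta$ is its mass times its rank span. Any partition that keeps the two kinds separate thus has $\sum\Delta\le\delta HN=1/4$.

A mixed bag has mass in $[1,n-3/4]$. The function $\Delta(X,\cdot)$ is concave, vanishes at $n$, and equals the rank span at $1$ and $n-1$. Hence a mixed bag has $\Delta\ge3/4$ and cannot occur in an optimum.

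For a bag of items, rank span differs from $\Lambda$ times location span by at most $M$. So $\sum\Delta/(\delta\Lambda)$ differs from the item cost by at most $MH/\Lambda=1/8$. The threshold
$$\theta=\frac{\delta\Lambda(V+1/4)}{N^2\pi(1-\pi)}$$
is therefore attainable exactly when an exact cover exists. ∎

### A.7 Proof of Theorem 7

**Source problem.** Given sets $X,Y,Z$, each containing $q$ distinct positive integers, it is strongly NP-hard to decide whether they can be matched into $q$ triples $(x,y,z)$ with $x+y=z$ (Hulett et al., 2008).

If the largest input is $U_0$, add $2U_0$ to both $X$ and $Y$, and add $4U_0$ to $Z$. This preserves the answer and forces the three maxima into the same triple in every solution. Let $q$ now denote the enlarged size, and put $U=4U_0$.

**Construction.** Associate locations $8x$, $4z+16U$ and $8y+32U$ with the elements of $X$, $Z$ and $Y$. Put a *primary* class of tied rows at each location. For every element except the three maxima, also put an *auxiliary* class at the next integer location. The auxiliary classes will make all gaps divisible by $n$.

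Set $\Lambda=n(160nU)^{\lceil1/\varepsilon\rceil}$. A class at location $v$ occupies the rows $\Lambda v+k$, with offsets $k$ as follows. A single state has one row, and a double state has two.

| Class | States | Offsets $k$ | Midrank minus $\Lambda v$ |
|---|---|---|---|
| Primary $X$ | $n-1$ single | $1,\dots,n-1$ | $n/2$ |
| Auxiliary $X$ | one single | $0$ | $0$ |
| Primary $Z$ | one double | $0,1$ | $1/2$ |
| Auxiliary $Z$ | $n-1$ double | $2-n,\dots,n-1$ | $1/2$ |
| Primary $Y$ | $n-1$ single | $2-n,\dots,0$ | $1-n/2$ |
| Auxiliary $Y$ | one single | $1$ | $1$ |

End the pool at the last primary $Y$ class, so that $n\mid N$ and $\Lambda\le N\le40U\Lambda$. Fill each gap, including the initial one, with its own tied *padding class* of single states.

The regions occur in the order $X,Z,Y$. Within each region, primary and auxiliary classes alternate, beginning and ending with a primary class. The table shows that each of these classes starts, modulo $n$, one row after its predecessor ends. Every padding class therefore has size divisible by $n$, and this size is at least $\Lambda-2n\ge\Lambda/2$. Midranks of different classes differ by at least $\Lambda/4$.

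The pool has polynomial size, and $160nU\le m^\varepsilon$. In particular, there are at most $nq\le m^\varepsilon$ double states.

**Residuals.** For bag labels $\lambda\in\mathbb R^m$ and a state $a$, define
$$r_a(\lambda)=\sum_{i\text{ in state }a}(R_i-\lambda_{j(i)}),$$
where $j(i)$ is the bag of row $i$. If all residuals vanish, then $\sum_iR_i\rho_i=\sum_j\lambda_j\rho(B_j)$ in every shared-state world. By (1), the release then determines AUC.

**A matching gives width zero.** For each matched triple, complete the primary $X$ and $Y$ classes to bags using one row each of the primary $Z$ state. For each triple other than the maxima, complete the auxiliary $X$ and $Y$ rows to bags using one row each of every state in its auxiliary $Z$ class. Divide each padding class into bags.

Label every bag by the midrank of its single states. By the table and $x+y=z$, each double state's midrank is the average of its two bag labels. All residuals vanish.

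**Small residuals give a matching.** Suppose a balanced partition has labels with $|r_a(\lambda)|<\Lambda/8$ for every state. Single states in the same bag then belong to the same class.

Consider the bags that meet a given $X$ or $Y$ class. Their other rows all belong to double states. Divisibility by $n$ requires at least one such row for a primary class and at least $n-1$ for an auxiliary class. These requirements total
$$2q+2(q-1)(n-1),$$
which is exactly the number of rows in double states. Thus all such rows lie in bags of $X$ or $Y$ classes, and each primary $X$ or $Y$ class receives exactly one.

Take a primary $Z$ state at location $t$ whose rows join classes at locations $v$ and $v'$. Its midrank differs from the average of their midranks by less than $\Lambda/4$. Every midrank offset in the table has magnitude at most $n/2$. If $v+v'\ne2t$, the difference would be at least $\Lambda/2-n\ge\Lambda/4$. Hence $v+v'=2t$.

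Modulo eight, $2t$ is zero, while $v+v'$ is the number of auxiliary classes among the two. Both are therefore primary. Moreover, $32U<2t\le40U$, whereas two $X$ locations sum to at most $16U$ and two $Y$ locations sum to more than $64U$. So one class comes from $X$ and one from $Y$, and $v+v'=2t$ says that $x+y=z$. The $q$ resulting triples are disjoint and form a matching.

**The width gap.** Suppose no matching exists, and fix any balanced $B$. Every choice of labels then has $\sum_a|r_a(\lambda)|\ge\Lambda/8$. Linear programming duality gives
$$\max\left\{\sum_iR_id_i:\ d\in[-1,1]^N\text{ is constant on states},\ d(B)=0\right\}=\min_\lambda\sum_a|r_a(\lambda)|\ge\frac\Lambda8.$$
For a maximiser $d$, the worlds $\pi\mathbf1\pm\pi(1-\pi)d$ are valid and have the flat world's bag sums. By (1),
$$\mathsf W(B\mid\pi\mathbf1)\ge\frac{\Lambda}{4N^2}\ge\frac1{160nUm}\ge m^{-1-\varepsilon}.\qquad∎$$
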